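\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\gb}{\mathbf{g}}
\newcommand{\mb}{\mathbf{m}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\etab}{\boldsymbol{\eta}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{A Short Proof of the Convergence of AMSGrad\\ for Nonconvex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhou, Chen, Cao, Yang and Gu proved that AMSGrad approaches stationarity on smooth nonconvex
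problems at the rate $O(d^{1/2}/T^{3/4-s/2}+d/T)$, where $s$ measures the growth of the
cumulative stochastic gradient. We give a complete proof of their theorem in about one page.
We apply the smoothness inequality at the current iterate to both the next and the previous
iterate, and the momentum term then telescopes. The proof needs no auxiliary iterates and never
compares gradients at two points. None of its constants is larger than the original one, and
the hypothesis $\beta_1<\beta_2^{1/2}$ is removed. A few more lines give a high probability bound.
\end{abstract}

\section{Introduction}

Adaptive gradient methods give each coordinate its own learning rate, computed from the
stochastic gradients seen so far. AdaGrad \citep{duchi} uses the sum of their squares, RMSProp
\citep{tieleman} uses a moving average, and Adam \citep{kingma} adds momentum. After showing that
Adam can fail to converge, \citet{reddi} introduced AMSGrad, whose update is
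\[
\xb_{t+1}=\xb_t-\alpha\frac{\mb_t}{\sqrt{\hat\vb_t+\epsilon}},\qquad
\hat\vb_t=\max(\hat\vb_{t-1},\vb_t).
\]
The vectors $\mb_t$ and $\vb_t$ are moving averages of the stochastic gradients and of their
squares, with parameters $\beta_1$ and $\beta_2$.

The main theorem of \citet{zhou}, first posted in 2018, bounds the expected squared gradient norm
of AMSGrad on smooth nonconvex functions, with explicit dependence on the dimension $d$ and the
number of iterations $T$. Momentum accounts for most of the length of its proof, in two ways.
First, the step need not be a descent direction, even on average. The proof therefore follows the
auxiliary points $\mathbf{z}_t=\xb_t+\frac{\beta_1}{1-\beta_1}(\xb_t-\xb_{t-1})$ and must control
the errors made in passing between $\mathbf{z}_t$ and $\xb_t$. Second, the step length is bounded
by comparing the two moving averages term by term, which requires $\beta_1<\beta_2^{1/2}$.
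This paper shows that both arguments can be avoided.

\subsection{Our Contributions}
\begin{itemize}
\item We prove the main theorem of \citet{zhou} at full strength, constants included. Momentum is
handled by one identity, which splits the scaled stochastic gradient into three terms. Each term
is bounded in one line, and the bounds telescope.
\item We bound the step length by observing that the running maximum $\hat\vb_t$ controls every
past gradient, and hence also their average $\mb_t$. This replaces the term-by-term comparison and
extends the theorem to all $\beta_1,\beta_2\in[0,1)$.
\item The central inequality holds along sample paths, so it also gives a high probability bound,
for every step size $\alpha>0$.
\end{itemize}

\noindent\textbf{Notations:} Bold letters are vectors, and $g_{t,i}$ is coordinate $i$ of $\gb_t$.
We put $\gb_{1:T,i}=(g_{1,i},\dots,g_{T,i})$. Products, quotients, roots, maxima and inequalities
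of vectors are taken coordinate by coordinate. The Euclidean inner product is $\la\cdot,\cdot\ra$
and the $\ell_p$ norm is $\|\cdot\|_p$.

\begin{table}[t]
\centering\small
\caption{Proofs of convergence of AMSGrad for smooth nonconvex functions.}\label{tab}
\begin{tabular}{lllp{5.2cm}}
\toprule
 & \textbf{Step size} & \textbf{Momentum} & \textbf{Treatment of momentum}\\
\midrule
\citet{zhou} & any constant & $\beta_1<\beta_2^{1/2}$ & auxiliary iterates, gradient differences\\
\citet{alacaoglu} & $\alpha/\sqrt t$ & $\beta_1<\beta_2^{1/2}$ & summation by parts, gradient differences\\
\citet{guo} & $O((1-\beta_1)/L)$ & $\beta_1\to1$ & recursion for $\|\mb_t-\nabla f(\xb_t)\|_2^2$\\
This paper & any constant & any $\beta_1<1$ & smoothness inequality at $\xb_{t-1}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

\textbf{Adaptive gradient methods:} Like \citet{zhou}, \citet{chen} analyze AMSGrad through the
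points $\mathbf{z}_t$. The closest work to ours, and the simplest earlier proof we know for a fixed
$\beta_1$, is Theorem~4 of \citet{alacaoglu}. It already dispenses with $\mathbf{z}_t$, by solving
the momentum recursion for $\gb_t$ and summing by parts. This leaves a descent term, differences of
consecutive scaled gradients, and a boundary term, which are estimated separately. The step lengths
are then bounded by a generalized H\"older inequality under $\beta_1<\beta_2^{1/2}$, and the
resulting rate is $O(d\log T/\sqrt T)$. \citet{defossez} give a simple proof for Adam and AdaGrad,
with a longer argument when momentum is present. \citet{guo} give a short proof for a family that
includes AMSGrad. They need no relation between $\beta_1$ and $\beta_2$, but they require
$1-\beta_1$ to shrink with the target accuracy.

We borrow three devices from this literature. Solving the recursion for $\gb_t$ comes from
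\citet{alacaoglu}. Passing to the previous learning rate, at the cost of a telescoping sum, comes
from \citet{zhou} and \citet{chen}. Applying the AM--GM inequality to the denominator
$\hat\vb_t+\epsilon$ comes from \citet{zhou}. Table~\ref{tab} compares the proofs.

\medskip\noindent\textbf{Momentum methods:} The points $\mathbf{z}_t$ appear in the heavy ball
analyses of \citet{ghadimi} and \citet{yang}. For convex $f$, these papers bound
$\la\nabla f(\xb_t),\xb_t-\xb_{t-1}\ra$ from below by $f(\xb_t)-f(\xb_{t-1})$ and telescope. Our
treatment of momentum is a counterpart of that step: we use smoothness to bound the same inner
product from above.

\medskip\noindent\textbf{High probability bounds:} \citet{zhou} also prove a high probability
version of their theorem. \citet{li} treat delayed AdaGrad with momentum, and \citet{zhu} treat
Adam under an alignment condition on the momentum. Our concentration step is the standard
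exponential supermartingale argument, with the variance absorbed into the descent term as in
\citet{li}.

\section{Algorithms}

Algorithm~\ref{alg} is AMSGrad with a constant step size, in the form studied by \citet{zhou}.

\begin{algorithm}[ht]
\caption{AMSGrad \citep{reddi}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\xb_1\in\RR^d$, $T\ge2$, $\alpha>0$, $\epsilon>0$, $\beta_1,\beta_2\in[0,1)$.
\STATE $\mb_0=\vb_0=\hat\vb_0=\mathbf{0}$
\FOR{$t=1,\dots,T$}
\STATE Draw an independent sample $\xi_t$ and set $\gb_t=\nabla f(\xb_t;\xi_t)$
\STATE $\mb_t=\beta_1\mb_{t-1}+(1-\beta_1)\gb_t$
\STATE $\vb_t=\beta_2\vb_{t-1}+(1-\beta_2)\gb_t^2$ and $\hat\vb_t=\max(\hat\vb_{t-1},\vb_t)$
\STATE $\xb_{t+1}=\xb_t-\alpha\mb_t/\sqrt{\hat\vb_t+\epsilon}$
\ENDFOR
\ENSURE One of $\xb_2,\dots,\xb_T$, chosen uniformly at random.
\end{algorithmic}
\end{algorithm}

The case $\beta_1=0$ is the corrected version of RMSProp. AdaGrad has $\beta_1=0$ and replaces
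line~5 by $\hat\vb_t=\hat\vb_{t-1}+\gb_t^2$.

\section{Convergence Results in Expectation}

The objective is a differentiable function $f(\xb)=\EE_\xi f(\xb;\xi)$ on $\RR^d$. The stochastic
gradients are unbiased, $\EE_\xi\nabla f(\xb;\xi)=\nabla f(\xb)$, and
$\Delta=f(\xb_1)-\inf f$ is finite. The two assumptions are those of \citet{zhou}.

\begin{assumption}[Bounded Gradient]\label{as:bounded}
$\|\nabla f(\xb;\xi)\|_\infty\le G_\infty$ for all $\xb$ and $\xi$.
\end{assumption}

\begin{assumption}[$L$-smooth]\label{as:smooth}
$|f(\yb)-f(\xb)-\la\nabla f(\xb),\yb-\xb\ra|\le\frac L2\|\yb-\xb\|_2^2$ for all $\xb$ and $\yb$.
\end{assumption}

\begin{theorem}[AMSGrad]\label{thm:main}
Let Assumptions~\ref{as:bounded} and~\ref{as:smooth} hold, and let $0\le s\le1/2$ be such that
$\|\gb_{1:T,i}\|_2\le G_\infty T^s$ almost surely for every $i$. Then, for any $\alpha>0$ and
$\beta_1,\beta_2\in[0,1)$, Algorithm~\ref{alg} satisfies
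\begin{equation}\label{eq:main}
\frac1{T-1}\sum_{t=2}^T\EE\|\nabla f(\xb_t)\|_2^2
\le\frac{M_1}{T\alpha}+\frac{M_2d}{T}+\frac{\alpha M_3d}{T^{1/2-s}},
\end{equation}
where, with $H=G_\infty+\sqrt\epsilon$,
\[
M_1=2H\Delta,\qquad
M_2=\frac{2G_\infty^2H}{(1-\beta_1)\sqrt\epsilon},\qquad
M_3=\frac{LG_\infty H}{(1-\beta_1)\sqrt{\epsilon(1-\beta_2)}}.
\]
\end{theorem}

\begin{remark}\label{rem:constants}
\citet{zhou} assume in addition that $\beta_1<\beta_2^{1/2}$, and they obtain \eqref{eq:main} with
the three constants
\[
M_1,\qquad M_2+2G_\infty H,\qquad
\frac{2(1-\beta_1+2\beta_1^2)}{1-\beta_1/\beta_2^{1/2}}\,M_3 .
\]
Since $1-\beta_1+2\beta_1^2\ge7/8$, the last of these is at least $\frac74M_3$. Hence
Theorem~\ref{thm:main} implies their theorem exactly as stated. The choice
$\alpha=d^{-1/2}T^{-1/4-s/2}$ gives their rate $O(d^{1/2}/T^{3/4-s/2}+d/T)$.
\end{remark}

\begin{corollary}[RMSProp and AdaGrad]\label{cor}
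Under the hypotheses of Theorem~\ref{thm:main}, the corrected RMSProp satisfies \eqref{eq:main}
with $\beta_1=0$. AdaGrad satisfies \eqref{eq:main} when the constants are evaluated at
$\beta_1=\beta_2=0$ and $H=G_\infty T^s+\sqrt\epsilon$.
\end{corollary}

\begin{remark}
\citet{zhou} state their AdaGrad corollary without the factor $T^s$ in $H$, but that version is
false. Take $f(x)=\sin x$ with exact gradients, $x_1=0$, $s=1/2$, $\alpha=T^{-3/4}$ and $T\ge256$.
While the iterates lie in $[-1,1]$, the gradients lie in $[1/2,1]$, so step $t$ has length at most
$2\alpha/\sqrt t$. These lengths add up to at most $4\alpha\sqrt T\le1$, so the iterates never leave
$[-1,1]$. The left side of \eqref{eq:main} is then at least $1/4$, while the right side tends to
zero if the constants do not depend on $T$.
\end{remark}

\section{Convergence Results with High Probability}

To control a single run, we add the noise condition used by \citet{zhou}.

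\begin{assumption}\label{as:subg}
There is $\sigma>0$ such that
$\EE_\xi\exp\la\ub,\nabla f(\xb;\xi)-\nabla f(\xb)\ra\le\exp(\sigma^2\|\ub\|_2^2/2)$ for all $\ub$
and $\xb$.
\end{assumption}

\begin{theorem}[AMSGrad]\label{thm:hp}
Let the hypotheses of Theorem~\ref{thm:main} and Assumption~\ref{as:subg} hold, and let
$\delta\in(0,1)$. With probability at least $1-\delta$,
\[
\frac1{T-1}\sum_{t=2}^T\|\nabla f(\xb_t)\|_2^2
\le2\bigg(\frac{M_1}{T\alpha}+\frac{M_2d}{T}+\frac{\alpha M_3d}{T^{1/2-s}}\bigg)
+\frac{4H\sigma^2\log(1/\delta)}{T\sqrt\epsilon}.
\]
\end{theorem}

\begin{remark}
The high probability theorem of \citet{zhou} requires $\alpha\le\epsilon/(2\sigma^2)$. It doubles
the constants of Remark~\ref{rem:constants} and adds a term $C'H\log(2/\delta)/(T\alpha)$. For such
$\alpha$, Theorem~\ref{thm:hp} gives their bound with $C'=2\sqrt\epsilon$. They take $C'$ to be an
absolute constant, and we recover this in the usual range $\epsilon\le1$.
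\end{remark}

\section{Proof of the Main Results}

Put $\xb_0=\xb_1$ and define the vector of learning rates
\[
\etab_t=\alpha/\sqrt{\hat\vb_t+\epsilon},\qquad\text{so that}\qquad
\xb_t-\xb_{t+1}=\etab_t\mb_t\quad(0\le t\le T).
\]
We use two lemmas, each proved in a few lines in Appendix~\ref{app}. The first lists bounds that
are immediate from the definitions.

\begin{lemma}\label{lem:bounds}
Under Assumption~\ref{as:bounded}, we have $\|\nabla f(\xb)\|_\infty\le G_\infty$,
$\|\mb_t\|_\infty\le G_\infty$, and
$\alpha/\sqrt\epsilon=\eta_{0,i}\ge\eta_{1,i}\ge\dots\ge\eta_{T,i}\ge\alpha/H$ for all $\xb$, $t$
and $i$.
\end{lemma}

The second bounds the step lengths.

\begin{lemma}\label{lem:steps}
For all $\beta_1,\beta_2\in[0,1)$,
\[
\sum_{t=1}^T\|\xb_{t+1}-\xb_t\|_2^2\le
\frac{\alpha^2}{2\sqrt{\epsilon(1-\beta_2)}}\sum_{t=1}^T\|\gb_t\|_1 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
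For $1\le t\le T$, multiplying $(1-\beta_1)\gb_t=\mb_t-\beta_1\mb_{t-1}$ by $\etab_{t-1}$ gives
\begin{equation}\label{eq:identity}
(1-\beta_1)\etab_{t-1}\gb_t
=(\xb_t-\xb_{t+1})+\beta_1(\xb_t-\xb_{t-1})+(\etab_{t-1}-\etab_t)\mb_t .
\end{equation}

\noindent\textbf{Bounding the three terms:} Assumption~\ref{as:smooth} with $\xb=\xb_t$ and
$\yb=\xb_{t\pm1}$ gives the first two inequalities below, and Lemma~\ref{lem:bounds} gives the third:
\begin{align*}
\la\nabla f(\xb_t),\xb_t-\xb_{t+1}\ra
&\le f(\xb_t)-f(\xb_{t+1})+\tfrac L2\|\xb_{t+1}-\xb_t\|_2^2,\\
\la\nabla f(\xb_t),\xb_t-\xb_{t-1}\ra
&\le f(\xb_t)-f(\xb_{t-1})+\tfrac L2\|\xb_t-\xb_{t-1}\|_2^2,\\
\la\nabla f(\xb_t),(\etab_{t-1}-\etab_t)\mb_t\ra
&\le G_\infty^2\big(\|\etab_{t-1}\|_1-\|\etab_t\|_1\big).
\end{align*}

\noindent\textbf{Telescoping:} Add these with weights $1,\beta_1,1$ and sum over $t$. Writing
$\Phi_t=f(\xb_{t+1})-\beta_1f(\xb_t)+G_\infty^2\|\etab_t\|_1$, we obtain from \eqref{eq:identity}
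\begin{equation}\label{eq:tele}
(1-\beta_1)\sum_{t=1}^T\la\nabla f(\xb_t),\etab_{t-1}\gb_t\ra
\le\Phi_0-\Phi_T+L\sum_{t=1}^T\|\xb_{t+1}-\xb_t\|_2^2 .
\end{equation}
Here $\Phi_0=(1-\beta_1)f(\xb_1)+\alpha G_\infty^2d/\sqrt\epsilon$. Also
$\Phi_T\ge(1-\beta_1)f(\xb_T)\ge(1-\beta_1)\inf f$, because the mean value theorem gives
$f(\xb_T)-f(\xb_{T+1})\le G_\infty\|\etab_T\mb_T\|_1\le G_\infty^2\|\etab_T\|_1$. We bound the last
sum in \eqref{eq:tele} by Lemma~\ref{lem:steps} and
$\sum_t\|\gb_t\|_1\le\sqrt T\sum_i\|\gb_{1:T,i}\|_2\le dG_\infty T^{1/2+s}$. Thus, almost surely,
\begin{equation}\label{eq:path}
\sum_{t=1}^T\la\nabla f(\xb_t),\etab_{t-1}\gb_t\ra\le
B:=\Delta+\frac{\alpha G_\infty^2d}{(1-\beta_1)\sqrt\epsilon}
+\frac{\alpha^2LG_\infty dT^{1/2+s}}{2(1-\beta_1)\sqrt{\epsilon(1-\beta_2)}} .
\end{equation}

\noindent\textbf{Taking expectations:} The vectors $\xb_t$ and $\etab_{t-1}$ are determined by
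$\xi_1,\dots,\xi_{t-1}$. By unbiasedness and Lemma~\ref{lem:bounds},
\[
\EE\la\nabla f(\xb_t),\etab_{t-1}\gb_t\ra
=\EE\la\nabla f(\xb_t),\etab_{t-1}\nabla f(\xb_t)\ra
\ge\frac\alpha H\,\EE\|\nabla f(\xb_t)\|_2^2 .
\]
Hence $\sum_{t=1}^T\EE\|\nabla f(\xb_t)\|_2^2\le HB/\alpha$. Since $T-1\ge T/2$, the left side of
\eqref{eq:main} is at most $2HB/(T\alpha)$, which equals the right side.
\end{proof}

\begin{remark}
The saving over earlier proofs comes from the second of the three inequalities. It handles momentum
with the same gradient $\nabla f(\xb_t)$ that appears in the other two. The proof of \citet{zhou}
has to estimate $\nabla f(\mathbf{z}_t)-\nabla f(\xb_t)$ and $\mathbf{z}_{t+1}-\mathbf{z}_t$, and
that of \citet{alacaoglu} has to estimate
$\etab_t\nabla f(\xb_t)-\etab_{t+1}\nabla f(\xb_{t+1})$. None of these quantities arises here.
The change in the learning rate enters only once, and the leftover $G_\infty^2\|\etab_T\|_1$ from
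its telescoping sum pays for the last step.
\end{remark}

The remaining results also follow from \eqref{eq:path}.

\begin{proof}[Proof of Corollary~\ref{cor}]
RMSProp is a special case of Theorem~\ref{thm:main}. For AdaGrad, $\mb_t=\gb_t$, and
$\hat v_{t,i}$ is nondecreasing in $t$ with $g_{t,i}^2\le\hat v_{t,i}\le G_\infty^2T^{2s}$. The
upper bound gives Lemma~\ref{lem:bounds} with the new $H$. The lower bound gives
$\hat v_{t,i}+\epsilon\ge2\sqrt\epsilon\,|g_{t,i}|$, and hence Lemma~\ref{lem:steps} with
$\beta_2=0$. The proof above uses nothing else about the formula for $\hat\vb_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hp}]
Let $Y_t=\la\nabla f(\xb_t),\etab_{t-1}\gb_t\ra$,
$Q_t=\la\nabla f(\xb_t),\etab_{t-1}\nabla f(\xb_t)\ra$ and $\lambda=\sqrt\epsilon/(\alpha\sigma^2)$.
By Lemma~\ref{lem:bounds}, $\|\etab_{t-1}\nabla f(\xb_t)\|_2^2\le\alpha Q_t/\sqrt\epsilon$. So
Assumption~\ref{as:subg} with $\ub=-\lambda\etab_{t-1}\nabla f(\xb_t)$ gives
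\[
\EE\big[e^{\lambda(Q_t-Y_t)}\,\big|\,\xi_1,\dots,\xi_{t-1}\big]\le e^{\lambda Q_t/2}.
\]
Conditioning successively, we get $\EE\exp\big(\lambda\sum_{t=1}^T(Q_t/2-Y_t)\big)\le1$. By
Markov's inequality and \eqref{eq:path}, with probability at least $1-\delta$,
\[
\frac\alpha H\sum_{t=1}^T\|\nabla f(\xb_t)\|_2^2\le\sum_{t=1}^TQ_t
\le2B+\frac{2\alpha\sigma^2}{\sqrt\epsilon}\log\frac1\delta .
\]
Multiplying by $2H/(T\alpha)$ and using $T-1\ge T/2$ proves the claim.
\end{proof}

\section{Conclusion}

The nonconvex convergence theorem for AMSGrad follows from the identity \eqref{eq:identity}, two
uses of the smoothness inequality at the current iterate, and the fact that an average is at most a
maximum. This argument recovers the bound of \citet{zhou} with constants that are no larger, and it
needs no relation between $\beta_1$ and $\beta_2$.

\appendix
\section{Proof of Technical Lemmas}\label{app}

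\subsection{Proof of Lemma~\ref{lem:bounds}}
\begin{proof}
The gradient $\nabla f(\xb)$ is a mean of stochastic gradients, and $\mb_t$ is a convex combination
of $\mathbf{0},\gb_1,\dots,\gb_t$, so both have $\ell_\infty$ norm at most $G_\infty$. In the same
way $0\le v_{t,i}\le G_\infty^2$. Therefore
$0=\hat v_{0,i}\le\hat v_{1,i}\le\dots\le\hat v_{T,i}\le G_\infty^2$, and it remains to note that
$\sqrt{G_\infty^2+\epsilon}\le H$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:steps}}
\begin{proof}
For $1\le j\le t$ we have $\hat v_{t,i}\ge v_{j,i}\ge(1-\beta_2)g_{j,i}^2$. Since
$|m_{t,i}|\le\max_{j\le t}|g_{j,i}|$, it follows that $\hat v_{t,i}\ge(1-\beta_2)m_{t,i}^2$. By the
AM--GM inequality,
\[
(x_{t+1,i}-x_{t,i})^2\le\frac{\alpha^2m_{t,i}^2}{(1-\beta_2)m_{t,i}^2+\epsilon}
\le\frac{\alpha^2|m_{t,i}|}{2\sqrt{\epsilon(1-\beta_2)}} .
\]
Sum over $i$ and $t$. Finally, $\sum_{t=1}^T\|\mb_t\|_1\le\sum_{t=1}^T\|\gb_t\|_1$, as one sees by
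summing $\|\mb_t\|_1\le\beta_1\|\mb_{t-1}\|_1+(1-\beta_1)\|\gb_t\|_1$ and using $\mb_0=\mathbf{0}$.
\end{proof}

\end{document}
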